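# The Price of Sorting Electrons

Claude

*Autonomous unpublished manuscript*

## Abstract

A sortlet makes a wavefunction antisymmetric by sorting one learned score per electron. This gives each electron a label that cannot change without crossing a node. We ask how much energy these labels cost when the backbone is arbitrary and the number of electrons is large, and we show that the cost is of leading order. There is a constant $\kappa_3$, with $1<\kappa_3<2.26$, such that the best single sortlet has asymptotically $\kappa_3$ times the energy of the free Fermi gas. For a heavy atom it recovers the fraction $1/\kappa_3$ of the binding energy, and makes the electron cloud $\kappa_3$ times too wide. The corresponding constant in dimension $d$ exceeds $1$ exactly when $d\ge2$, and tends to $e^2/4$ as $d\to\infty$. The main step applies to every ansatz: a wavefunction with a small energy error per electron, in the Fermi gas or in a non-interacting crystal, must permit an extensive number of disjoint exchanges that cross no node.

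## 1 Introduction

### 1.1 Overview

Most wavefunctions used in quantum Monte Carlo obtain their antisymmetry from determinants, at cost $O(N^3)$. Richter-Powell, Thiede, Aspuru-Guzik and Duvenaud [1] proposed an $O(N\log N)$ replacement, the *sortlet*, with systems of thousands of electrons in mind. They made two observations about a single sortlet. With a discontinuous backbone it represents the ground state exactly. With a continuous backbone it has too many nodal domains.

Neither observation says how large the energy error is. Wrong nodal topology can be cheap. A wall across the middle of a box of fermions creates exponentially many nodal domains, yet costs only a surface energy. A flexible backbone might hide the nodes of a sortlet equally well, so that the error per electron vanishes for the large systems the ansatz was designed for. We ask whether it can.

### 1.2 Our Contribution

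It cannot, whatever the backbone and the Jastrow factor. We prove three results.

- **Exchanges are necessary (Theorem 1).** For non-interacting electrons in a smooth periodic potential in dimension $d\ge2$, a small error per electron forces an extensive number of node-free exchanges. A single sortlet has none, so its error is extensive in metals and insulators alike.
- **The price is a constant factor (Theorem 2).** For the Fermi gas, the ratio of the best sortlet energy to the true energy converges to a constant $\kappa_d>1$, and $\kappa_d\to e^2/4$.
- **The same constant governs atoms (Theorem 3).** For the neutral atom with the full Coulomb Hamiltonian,
$$\lim_{Z\to\infty}\frac{E_{\rm sortlet}(Z)}{E(Z)}=\frac1{\kappa_3}<1 .$$

The error for atoms is therefore of order $Z^{7/3}$. By comparison, one Slater determinant with no Jastrow factor has error $o(Z^{5/3})$ [2]. A leading-order error also occurs for real Vandermonde and pair-product wavefunctions [3, 4].

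Our proof that $\kappa_3>1$ uses compactness and gives no numerical lower bound on $\kappa_3-1$. The energy bounds concern one sortlet; Section 6 explains why that restriction is needed.

### 1.3 Why should a label cost energy?

Bring three electrons of a planar Fermi gas close together. As a function of their positions, the wavefunction is nearly proportional to the signed area of their triangle. Rotating an equilateral triangle by $120^\circ$ permutes the electrons and preserves the area. A sortlet must vanish somewhere along this rotation, because the order of the three scores changes.

Two things stand between this picture and a proof. The backbone can move the node in response to all the other electrons. Also, a small error per electron implies no overlap with the ground state. We handle both by studying the reduced state of a small ball. Conditioned on containing a closed shell of electrons, this state is almost pure. The electrons inside then have almost the same wavefunction for most positions of the electrons outside.

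## 2 Sortlets and Their Nodal Domains

### 2.1 Wavefunctions

A *wavefunction* is a continuous, possibly complex, function $\Psi\in H^1$ of $N$ points in $\mathbb R^d$ or in a torus. It is antisymmetric under $G=S_{N_\uparrow}\times S_{N_\downarrow}$. In Sections 3 and 4 all electrons have the same spin. We write $T(\Psi)=\int|\nabla\Psi|^2$.

A *nodal domain* is a connected component of $\{\Psi\ne0\}$. A set $I$ of same-spin electrons is *free* in a nodal domain if every even permutation of $I$ maps that domain to itself. We use the following classes.

- $\mathcal R$ consists of the *rigid* wavefunctions, for which no nontrivial element of $G$ maps any nodal domain to itself.
- $\mathcal C_m$, for $m\ge3$, consists of the wavefunctions with no free set of size $m$ in any nodal domain.

Thus $\mathcal R\subset\mathcal C_3\subset\mathcal C_4\subset\cdots$.

### 2.2 The variational problem for one sortlet

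For $a\in\mathbb R^N$ with $N\ge2$, let $\pi_a$ sort $a$ into $a_{(1)}\le\dots\le a_{(N)}$, and put $a_{(N+1)}=a_{(1)}$. Define
$$\mathsf S(a)=\operatorname{sgn}(\pi_a)\prod_{i=1}^N\big(a_{(i+1)}-a_{(i)}\big).$$
A *single sortlet* is a wavefunction $J(r)\,\mathsf S(\alpha(r))$, where the backbone $\alpha$ is continuous and $G$-equivariant, and $J$ is continuous and $G$-invariant.

**Proposition 1.** *(a) Every single sortlet is rigid.*

*(b) Fix a positive, locally Lipschitz, invariant $J$, and let $\Psi$ be rigid with compact support. There are smooth backbones $\alpha_j$, supported in $\{\Psi\neq0\}$, such that $J\,\mathsf S(\alpha_j)$ converges in $H^1$ to a function $\tilde\Psi$ with $|\tilde\Psi|=|\Psi|$ and $T(\tilde\Psi)\le T(\Psi)$.*

*Proof.* Part (a) is the argument of [1, §5.2]. On a nodal domain the scores have no ties, so their order is constant. A nontrivial permutation changes that order. Part (b) is proved in Appendix A.1. ∎

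Minimizing the energy over single sortlets therefore amounts to minimizing over $\mathcal R$. A wavefunction that vanishes wherever a rigid one does is itself rigid. So our lower bounds also apply to fixed-node calculations with sortlet nodes.

A real Vandermonde ansatz is rigid by the same argument. A real pair product $J\prod_{i<j}f_{ij}(r)$, with $f_{ij}=-f_{ji}$ continuous and equivariant, lies in $\mathcal C_4$, because the double exchange $(ij)(kl)$ reverses the sign of $f_{ij}$.

**Proposition 2.** *Each of the classes $\mathcal R$ and $\mathcal C_m$ is preserved by:*

1. *freezing some electrons, at almost every choice of their positions;*
2. *multiplying by a bounded Lipschitz invariant function;*
3. *gluing, meaning the antisymmetrized product of wavefunctions whose electrons are confined to disjoint open sets;*
4. *multiplying a spin-up wavefunction by a spin-down one.*

*Proof.* In the first two cases each new nodal domain lies inside an old one. A permutation fixing the smaller domain fixes the larger. In the last two cases nodal domains are products of old ones, and so are their stabilizers. A free set of size at least three is permuted transitively, so it belongs to one factor. ∎

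## 3 Accurate Wavefunctions Exchange Their Electrons

### 3.1 The exchange theorem

Let $h=-\Delta+W$, with $W$ real, smooth and $\mathbb Z^d$-periodic. Fix $\rho>0$. For an integer $L$, put $N=\lfloor\rho L^d\rfloor$ electrons on the torus $\mathbb R^d/L\mathbb Z^d$. Let $E_0$ be the fermionic ground state energy of $H=\sum_ih_i$.

**Theorem 1.** *Let $d\ge2$. Let $m=d+1$, or, if $W=0$, let $m\ge3$ be arbitrary. There is $c>0$ such that the following holds for all large $L$. Every normalized wavefunction with*
$$\langle\Psi,H\Psi\rangle\le E_0+cN$$
*has a nodal domain with at least $cN$ pairwise disjoint free sets of size $m$.*

In particular every single sortlet has error greater than $cN$, and so does every real pair product when $d=3$.

The theorem also turns a count of nodal domains into an energy bound. The domain it produces has a stabilizer of order at least $3^{cN}$. Hence the error exceeds $cN$ whenever every nodal domain has more than $3^{-cN}N!$ distinct images under permutations.

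### 3.2 A closed shell of electrons

Choose $k\ge1$ with $n=\binom{k+d}{d}\ge m$, taking $k=1$ if $W\neq0$. Subsets of free sets are free, so it suffices to find free sets of size $n$. Let $B$ be the open unit ball and define
$$V(x_1,\dots,x_n)=\det\big[x_j^\beta\big]_{1\le j\le n,\ |\beta|\le k}.$$
For $k=1$ this is proportional to the signed volume of a simplex.

**Proposition 3** (Mitas [5]). *There is $X_0\in B^n$ that is joined to $\sigma X_0$, for every even $\sigma\in S_n$, by a smooth path in $B^n\cap\{V\neq0\}$.*

Appendix A.2 contains a proof. We need a version that is stable in $H^1$. Put $v=V/\|V\|_{L^2(B^n)}$ and
$$q(\psi)=\|\psi-\langle v,\psi\rangle v\|^2_{H^1(B^n)},$$
where the inner product is that of $L^2$. Let $\mathcal G(\psi)$ be the union of those nodal domains of $\psi$ in $B^n$ in which all $n$ electrons form a free set.

**Proposition 4.** *There is $\eta>0$ such that every continuous antisymmetric $\psi\in H^1(B^n)$ satisfies*
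$$\int_{\mathcal G(\psi)}|\psi|^2\ \ge\ \eta\|\psi\|_2^2-q(\psi).\tag{1}$$

*Proof.* Otherwise there are normalized $\psi_j$ with $q(\psi_j)\to0$ and $\int_{\mathcal G(\psi_j)}|\psi_j|^2\to0$. After a change of phases, $\psi_j\to v$ in $H^1$.

Let $X_\sigma(t)$, $0\le t\le1$, be the paths of Proposition 3. An even permutation is a rotation of $\mathbb R^{dn}$, so choose a smooth path $O_\sigma(t)$ in $SO(dn)$ from the identity to $\sigma$. Then
$$X_\sigma(t,\xi)=X_\sigma(t)+O_\sigma(t)\xi$$
runs from $X_0+\xi$ to $\sigma(X_0+\xi)$. For some $a,r>0$, all these paths with $|\xi|\le r$ stay in a compact subset of $B^n$ on which $|v|\ge2a$.

For fixed $t$, the map $\xi\mapsto X_\sigma(t,\xi)$ is an isometry. Integrating the one-dimensional Sobolev inequality over $\xi$ therefore gives
$$\int_{|\xi|<r}\max_t|f(X_\sigma(t,\xi))|^2\,d\xi\le C\|f\|_{H^1(B^n)}^2 .$$
This holds for smooth $f$, and by mollification for continuous $f\in H^1$.

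Take $f=\psi_j-v$. Outside a set of $\xi$ whose measure tends to zero, $|\psi_j|\ge a$ along all the paths, and so $X_0+\xi\in\mathcal G(\psi_j)$. Hence $\liminf\int_{\mathcal G(\psi_j)}|\psi_j|^2>0$, a contradiction. ∎

### 3.3 The Fermi sea in a small ball

We use standard Bloch theory [6, §XIII.16]. For each energy, the quasi-momenta at which it is a band eigenvalue form a closed null set. The integrated density of states $\mathcal N$ is therefore continuous. Choose $\mu$ with $\mathcal N(\mu)=\rho$, so that $\mu>\inf\operatorname{spec}h$. Then
$$P=1(h\le\mu)=\int|\varphi_\tau\rangle\langle\varphi_\tau|\,d\nu(\tau).$$
Here $\tau$ runs over the occupied pairs of band and quasi-momentum, and the finite measure $\nu$ is a multiple of Lebesgue measure in each band. The Bloch waves $\varphi_\tau$ are normalized in the unit cell. By elliptic regularity, their derivatives of each order are uniformly bounded.

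Let $B_\delta=x_0+\delta B$, and let $P_\delta$ be the compression of $P$ to $L^2(B_\delta)$. The reduced state $\Gamma$ of the Fermi sea in this ball is a density matrix on the Fock space over $L^2(B_\delta)$. In it, the eigenfunctions of $P_\delta$ are occupied independently, with probabilities equal to their eigenvalues $\lambda_j$. Write $\Gamma^{(n)}$ for its $n$-electron block.

We transport $q$ to $B_\delta^n$ by unitary rescaling. For a positive operator $\Lambda=\sum_j|\psi_j\rangle\langle\psi_j|$, put $q[\Lambda]=\sum_jq(\psi_j)$. Since $q$ is a quadratic form, this does not depend on the decomposition.

**Proposition 5.** *There are $x_0$ and $\delta<1/2$ such that $\operatorname{Tr}\Gamma^{(n)}>0$ and $q[\Gamma^{(n)}]\le\frac\eta2\operatorname{Tr}\Gamma^{(n)}$.*

*Proof.* We first choose $x_0$ so that the determinant
$$w(\boldsymbol\tau)=\det\big[\partial^\beta\varphi_{\tau_a}(x_0)/\beta!\big]_{1\le a\le n,\ |\beta|\le k}$$
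is nonzero on a set of positive $\nu^n$-measure. If $W=0$, the Bloch waves are $e^{ip\cdot x}$. At $x_0=0$, the determinant is then a nonzero multiple of $V(p_1,\dots,p_n)$.

If $W\ne0$, then $k=1$. Near $p=0$ the lowest band is simple and occupied. Its waves $\varphi_p=e^{ip\cdot x}u_p$ depend smoothly on $p$, with $u_p$ periodic and $u_0>0$. Hence
$$\frac{\nabla_p\varphi_p(x)|_{p=0}}{i\varphi_0(x)}=x+\chi(x)$$
with $\chi$ periodic. Every minor of $D\chi$ is a divergence of a periodic field, so $\det(I+D\chi)$ has mean one over the unit cell. Choose $x_0$ where it is nonzero.

At $x_0$, the vectors $(f,\nabla f)$ for $f=\varphi_0,\partial_{p_1}\varphi_0,\dots,\partial_{p_d}\varphi_0$ are then independent. They lie in the span of the corresponding vectors for $\varphi_p$ with $p$ small. So $w\ne0$ at some $n$-tuple of small momenta, and by continuity on a neighborhood of it.

Next, $\Gamma^{(n)}$ gives an $n$-element set $I$ of modes the weight $\prod_{j\in I}\lambda_j\prod_{j\notin I}(1-\lambda_j)$. Since $\operatorname{Tr}P_\delta=O(\delta^d)$, for small $\delta$ we have
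$$\tfrac12\wedge^nP_\delta\le\Gamma^{(n)}\le\wedge^nP_\delta.\tag{2}$$
After rescaling, $\wedge^nP_\delta$ is a positive multiple of $\int|\Phi_{\boldsymbol\tau}\rangle\langle\Phi_{\boldsymbol\tau}|\,d\nu^n$, where
$$\Phi_{\boldsymbol\tau}(x_1,\dots,x_n)=\det\big[\varphi_{\tau_a}(x_0+\delta x_b)\big]_{a,b}.$$

Put $s=\sum_{|\beta|\le k}|\beta|$. Expand each entry to order $s$ in $\delta$ and apply the Cauchy–Binet formula. Among sets of $n$ distinct multi-indices, $\{|\beta|\le k\}$ is the unique one of least total degree. Thus
$$\Phi_{\boldsymbol\tau}=\delta^sw(\boldsymbol\tau)V+O(\delta^{s+1})\quad\text{in }C^1(B^n),$$
uniformly in $\boldsymbol\tau$. The form $q$ ignores multiples of $V$, so $\int q(\Phi_{\boldsymbol\tau})\,d\nu^n=O(\delta^{2s+2})$. On the other hand $\int\|\Phi_{\boldsymbol\tau}\|_2^2\,d\nu^n\ge c'\delta^{2s}$ with $c'>0$. By (2), $q[\Gamma^{(n)}]/\operatorname{Tr}\Gamma^{(n)}=O(\delta^2)$. ∎

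### 3.4 From energy to exchanges

Fix this ball. For a normalized $\Psi$ on the torus, let $\Gamma_L$ be its reduced state in $B_\delta$, averaged over lattice translations. Its $j$-electron block is
$$\Gamma_L^{(j)}=\frac1{L^d}\sum_{z\in\mathbb Z^d/L\mathbb Z^d}\binom Nj\int|\psi_{z,Y}\rangle\langle\psi_{z,Y}|\,dY,\qquad\psi_{z,Y}(X)=\Psi(X+z,Y).\tag{3}$$
Here $X\in B_\delta^j$, and $Y$ ranges over configurations of $N-j$ electrons outside $B_\delta+z$.

**Proposition 6.** *If $\langle\Psi,H\Psi\rangle\le E_0+o(N)$ along a sequence $L\to\infty$, then $\operatorname{Tr}\Gamma_L^{(n)}\to\operatorname{Tr}\Gamma^{(n)}$ and $q[\Gamma_L^{(n)}]\to q[\Gamma^{(n)}]$.*

The proof is in Appendix A.3.

*Proof of Theorem 1.* If the theorem fails, there is a sequence $L\to\infty$ of wavefunctions with energy $E_0+o(N)$ whose nodal domains all have at most $o(N)$ disjoint free sets of size $n$.

Draw a configuration from $|\Psi|^2$. Call a ball $B_\delta+z$ *good* if it contains exactly $n$ electrons and these are free in the nodal domain of the configuration. If $X\in\mathcal G(\psi_{z,Y})$, then the ball is good for $(X+z,Y)$.

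Apply (1) to each $\psi_{z,Y}$ in (3). By Propositions 5 and 6, the expected number of good balls is at least
$$L^d\big(\eta\operatorname{Tr}\Gamma_L^{(n)}-q[\Gamma_L^{(n)}]\big)\ \ge\ L^d\Big(\frac\eta2\operatorname{Tr}\Gamma^{(n)}-o(1)\Big).$$
Some configuration has at least this many good balls. The balls are disjoint, so its nodal domain has a number of disjoint free sets proportional to $N$. This is a contradiction. ∎

## 4 The Sorting Constant

The ground state energy of $N$ free fermions in the unit cube is $F_dN^{1+2/d}(1+O(N^{-1/d}))$, with either Dirichlet or periodic boundary conditions. Here
$$F_d=\frac d{d+2}\,4\pi^2\omega_d^{-2/d},$$
and $\omega_d$ is the volume of the unit ball.

Let $\mathcal C$ be $\mathcal R$ or one of the $\mathcal C_m$. Let $t_N$ be the infimum of $T$ over normalized $N$-electron wavefunctions in $\mathcal C$ on $\mathbb R^d$ that are supported in the unit cube. For $\mathcal C=\mathcal R$ this is the best single-sortlet energy, by Proposition 1.

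**Theorem 2.** *The limit*
$$\kappa_d(\mathcal C)=\lim_{N\to\infty}\frac{t_N}{F_dN^{1+2/d}}$$
*exists and equals the infimum over $N$. Writing $\kappa_d=\kappa_d(\mathcal R)$, we have:*

*(a) $\kappa_1=1$. For $d\ge2$ and every $m\ge3$, $\kappa_d\ge\kappa_d(\mathcal C_m)>1$. As $m\to\infty$, $\kappa_d(\mathcal C_m)=1+O(m^{-1/d})$.*

*(b) $\frac{\pi d}2e^{1-2/d}\le\kappa_dF_d\le3^{-1/d}\pi^2d$. In particular $\kappa_2\le\pi/\sqrt3$ and $\kappa_3<2.26$.*

*(c) $\kappa_d\to e^2/4$ as $d\to\infty$.*

*Proof.* We use Pólya's tiling argument [7]. Freezing an electron gives $t_N\le t_{N+1}$. Gluing $\ell^d$ scaled copies gives $t_{\ell^dM}\le\ell^{d+2}t_M$. Taking $\ell=\lceil(N/M)^{1/d}\rceil$ shows that
$$\limsup_{N\to\infty} t_N/N^{1+2/d}\le t_M/M^{1+2/d}$$
for every $M$. So the limit exists and is the infimum. By scaling, every $N$-electron $\Psi\in\mathcal C$ supported in a cube $Q$ satisfies
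$$T(\Psi)\ge\kappa_d(\mathcal C)F_d\,N^{1+2/d}|Q|^{-2/d}\|\Psi\|_2^2.\tag{4}$$

(a) On the line every wavefunction is rigid, so $\kappa_1=1$. For $d\ge2$, scale the cube to side $L$, take $N=L^d$, and regard the wavefunction as living on the torus. It vanishes on the boundary of the cube, so its nodal domains are unchanged. Theorem 1 with $W=0$ gives $\kappa_d(\mathcal C_m)F_d\ge F_d+c$. For the last claim, $\mathcal C_m$ contains every wavefunction of $m-1$ electrons, so we may apply (4) to their ground state.

(b) For normalized rigid $\Psi$, choose one nodal domain from each orbit and let $U$ be their union. Then $|U|\le1/N!$. The function $u=\sqrt{N!}\,|\Psi|1_U$ is normalized and has $T(u)\le T(\Psi)$; see Appendix A.1. The Euclidean logarithmic Sobolev inequality [8, Theorem 8.14], followed by Jensen's inequality, gives
$$T(u)\ge\frac{\pi e\,dN}2\exp\Big(\frac2{dN}\int u^2\log u^2\Big)\ge\frac{\pi e\,dN}2\,(N!)^{2/(dN)}.$$
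Stirling's formula yields the lower bound.

For the upper bound, cut the cube into $\ell^{d-1}$ parallel tubes of width $1/\ell$. In each tube fill the first $M$ longitudinal modes of the lowest transverse mode. Electrons can neither leave a tube nor pass one another without crossing a node, so this state is rigid. It has $N=M\ell^{d-1}$ electrons, and its energy per electron is
$$\pi^2\Big[\frac{(M+1)(2M+1)}6+(d-1)\ell^2\Big].$$
Take $M=\lfloor\sqrt3\,\ell\rfloor$ and let $\ell\to\infty$.

(c) Appendix A.4 shows that $\kappa_dF_d\le(1+o(1))\pi ed/2$, which matches the lower bound in (b). Since $\omega_d^{2/d}\sim2\pi e/d$, we have $F_d\sim2\pi d/e$, and the claim follows. ∎

**Remark.** Part (a) locates the threshold. Any fixed cap on the size of free sets costs a fixed fraction of the energy. A cap that grows with $N$, however slowly, costs a vanishing fraction.

## 5 Heavy Atoms

### 5.1 Thomas–Fermi theory with the wrong constant

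Consider the neutral atom in $\mathbb R^3$,
$$H_Z=\sum_{i=1}^Z\Big(-\frac12\Delta_i-\frac Z{|r_i|}\Big)+\sum_{i<j}\frac1{|r_i-r_j|}.$$
Let $E(Z)$ be its ground state energy. Let $E_{\mathcal C}(Z)$ be the infimum of the energy over $\mathcal C$ and over all splittings $N_\uparrow+N_\downarrow=Z$.

For $0\le\rho\in L^{5/3}$ with $\int\rho\le1$, define
$$\mathcal E_\kappa(\rho)=2^{-5/3}\kappa F_3\int\rho^{5/3}-\int\frac{\rho}{|x|}+D(\rho),\qquad D(\rho)=\frac12\iint\frac{\rho(x)\rho(y)}{|x-y|}.$$
Lieb and Simon [9] proved that $\mathcal E_1$ has a unique minimizer $\rho_{\rm TF}$, that it has mass one, and that $Z^{-7/3}E(Z)\to\min\mathcal E_1<0$.

**Theorem 3.** *Let $\mathcal C$ be $\mathcal R$ or $\mathcal C_m$, and let $\kappa=\kappa_3(\mathcal C)$. Then*
$$\lim_{Z\to\infty}\frac{E_{\mathcal C}(Z)}{E(Z)}=\frac1\kappa .$$
*If $\Psi_Z\in\mathcal C$ has energy $E_{\mathcal C}(Z)+o(Z^{7/3})$ and electron density $\varrho_Z$, then*
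$$Z^{-2}\varrho_Z(Z^{-1/3}x)\rightharpoonup\kappa^{-3}\rho_{\rm TF}(x/\kappa)\quad\text{weakly in }L^{5/3}.$$
*Both conclusions hold, with $\kappa=\kappa_3$, for single sortlets. They remain true if the backbone must be smooth and $J$ is any prescribed positive, locally Lipschitz, invariant factor.*

The dilation $\rho\mapsto\kappa^{-3}\rho(\cdot/\kappa)$ turns $\mathcal E_\kappa$ into $\kappa^{-1}\mathcal E_1$. So $\min\mathcal E_\kappa=\kappa^{-1}\min\mathcal E_1$, and the unique minimizer is the density in the theorem.

In the variables $x=Z^{1/3}r$, the energy divided by $Z^{7/3}$ is
$$\frac{T(\Psi)}{2Z^{5/3}}-\int\frac{\rho_Z}{|x|}+\frac1{Z^2}\Big\langle\sum_{i<j}\frac1{|x_i-x_j|}\Big\rangle,\tag{5}$$
where $\rho_Z=\rho_Z^\uparrow+\rho_Z^\downarrow$ is the density divided by $Z$. We show that the infimum of (5) tends to $\min\mathcal E_\kappa$.

### 5.2 Proof of the lower bound

Take normalized $\Psi=\Psi_Z\in\mathcal C$ for which (5) is bounded above. The Lieb–Thirring inequality [10] gives $Z^{-5/3}T(\Psi)\ge c\int\rho_Z^{5/3}$. The attraction is at most $C\|\rho_Z\|_{5/3}+1$. Hence $\rho_Z$ is bounded in $L^{5/3}$. Pass to a subsequence along which $\rho_Z^s\rightharpoonup\rho^s$ for both spins $s$, and put $\rho=\rho^\uparrow+\rho^\downarrow$.

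The attraction converges, since $1/|x|$ is locally in $L^{5/2}$ and tends to zero at infinity. The Lieb–Oxford inequality [10] bounds the last term of (5) below by
$$D(\rho_Z)-1.68\,Z^{-2/3}\int\rho_Z^{4/3}=D(\rho_Z)-o(1).$$
By convexity and Fatou's lemma, $D$ is weakly lower semicontinuous.

For the kinetic energy, take finitely many disjoint open cubes $Q_b$, $b\ge1$. Choose $\chi_b\in C_c^\infty(Q_b)$ and a smooth $\chi_0$ with $\sum_{b\ge0}\chi_b^2=1$. For $\mathbf b=(b_1,\dots,b_Z)$ put $\Psi_{\mathbf b}=\Psi\prod_i\chi_{b_i}(x_i)$. The IMS localization identity gives
$$\sum_{\mathbf b}\|\Psi_{\mathbf b}\|_2^2=1,\qquad\sum_{\mathbf b}T(\Psi_{\mathbf b})=T(\Psi)+Z\int\rho_Z\sum_b|\nabla\chi_b|^2=T(\Psi)+O(Z).$$

Let $n_{b,s}(\mathbf b)$ count the electrons of spin $s$ assigned to $Q_b$. Freezing all the others leaves a member of $\mathcal C$ supported in $Q_b$, by Proposition 2. So (4) gives
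$$T(\Psi_{\mathbf b})\ge\kappa F_3\sum_{b\ge1,\,s}|Q_b|^{-2/3}n_{b,s}(\mathbf b)^{5/3}\,\|\Psi_{\mathbf b}\|_2^2 .$$
With weights $\|\Psi_{\mathbf b}\|_2^2$, the mean of $n_{b,s}$ is $Z\int\chi_b^2\rho_Z^s$. Jensen's inequality yields
$$\liminf Z^{-5/3}T(\Psi)\ge\kappa F_3\sum_{b\ge1,\,s}|Q_b|^{-2/3}\Big(\int\chi_b^2\rho^s\Big)^{5/3}.$$

Let $\chi_b\to1_{Q_b}$, then let the cubes form finer and larger grids. The right side tends to
$$\kappa F_3\sum_s\int(\rho^s)^{5/3}\ \ge\ 2^{-2/3}\kappa F_3\int\rho^{5/3}.$$
Thus the lower limit of (5) is at least $\mathcal E_\kappa(\rho)$.

### 5.3 Proof of the upper bound

Fix $\varepsilon>0$. Choose a normalized $M$-electron $\phi\in\mathcal C$, supported in the unit cube, with $T(\phi)\le(\kappa+\varepsilon)F_3M^{5/3}$. Let $\rho=\sum_b\rho_b1_{Q_b}$ be a step density of mass one on finitely many disjoint cubes. Split the spins as evenly as possible.

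For each spin $s$, cut $Q_b$ into $\ell_{b,s}^3$ equal cubes, where
$$\ell_{b,s}=\big\lfloor(N_s\rho_b|Q_b|/M)^{1/3}\big\rfloor,$$
and put a scaled copy of $\phi$ in each. This leaves $R=O(Z^{2/3})$ electrons. Put them in distinct cells of one further unit cube, cut into $\lceil R^{1/3}\rceil^3$ cells, using scaled copies of a fixed bump. They add $O(R^{5/3})=o(Z^{5/3})$ to $T$, and $O(R/Z)$ pointwise to $\rho_Z$.

The glued wavefunction lies in $\mathcal C$ and satisfies
$$\limsup Z^{-5/3}T\le2^{-2/3}(\kappa+\varepsilon)F_3\int\rho^{5/3}.$$
Its densities $\rho_Z$ are uniformly bounded, supported in a fixed compact set, and converge weak-$*$ to $\rho$. So the attraction converges and $D(\rho_Z)\to D(\rho)$.

The repulsion between different copies is at most $Z^2D(\rho_Z)$. Within each of the $O(Z)$ copies it is $O(Z^{1/3})$, for a total of $o(Z^2)$. The upper limit of (5) is therefore at most $\mathcal E_{\kappa+\varepsilon}(\rho)$. Let $\varepsilon\to0$, and let $\rho$ approach the minimizer in $L^1\cap L^{5/3}$.

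This proves the energy limit. For almost minimizing $\Psi_Z$, Section 5.2 now shows that every weak limit of $\rho_Z$ minimizes $\mathcal E_\kappa$, which gives the density limit. The trial states have compact support, so Proposition 1 gives the statements about sortlets. ∎

## 6 Comparison with Sums of Sortlets

The experiments of [1] use sums of sortlets. No bound like Theorem 2 holds for unrestricted sums, as a lemma of Carleo and Rossi [11] shows. They prove that a function in $C_c^\infty$ can be cut off near a finite union of subspaces of codimension two at arbitrarily small cost in $H^1$. The configurations with a tie among the $x$-coordinates and a tie among the $y$-coordinates form such a union. Away from it, an invariant partition of unity writes any wavefunction as $J_1\mathsf S(x)+J_2\mathsf S(y)$, with factors $J_i$ that may change sign.

Theorem 1 does apply to sums. An accurate sum has at least $cN$ disjoint node-free exchanges, and every one of its terms vanishes somewhere along each of them. Theorem 3 shows how much depends on this interference. In a determinant expansion for a heavy atom, one term already gives the leading-order energy. In a sortlet expansion, a fixed fraction of that energy must come from interference between terms.

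## 7 Related Work

Sorting gives exact continuous representations in one dimension [12]. In higher dimensions, Ye et al. [13] represent every continuous antisymmetric function with $dN+1$ terms, and Fu [14] develops architectures along similar lines. Carleo and Rossi [11] prove that one *complex* Vandermonde determinant times a bosonic factor is dense in $H^1$ for $d=2,3$. They note that their cutoff argument fails for a real one. These results, like the nodal count in [1], concern representability at fixed $N$ and give no lower bound on the error per electron. Our theorems show that a real Vandermonde determinant fails at leading order, even with learned arguments.

Ceperley [15] introduced the use of triple exchanges to count nodal domains. Mitas [5] showed that closed-shell free fermions have two nodal domains when $d\ge2$. Those results describe exact ground states. Theorem 1 is a local counterpart for all states with a small error per electron.

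A Slater determinant of disjointly supported orbitals is rigid. For such determinants, a strict gap above the Fermi energy follows from the Faber–Krahn inequality, as in Pleijel's theorem [16]. That argument does not cover sortlets, where the region available to one electron may depend on all the others. The random construction in Appendix A.4 is in the spirit of the nearly spherical tiles of [17]. Given (4), the arguments of Section 5 follow standard Thomas–Fermi methods [9, 10].

## References

1. J. Richter-Powell, L. Thiede, A. Aspuru-Guzik, D. Duvenaud. Sorting out quantum Monte Carlo. arXiv:2311.05598.
2. V. Bach. Error bound for the Hartree–Fock energy of atoms and molecules. *Commun. Math. Phys.* 147 (1992).
3. T. Pang, S. Yan, M. Lin. $O(N^2)$ universal antisymmetry in fermionic neural networks. arXiv:2205.13205.
4. J. Han, L. Zhang, W. E. Solving many-electron Schrödinger equation using deep neural networks. *J. Comput. Phys.* 399 (2019).
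5. L. Mitas. Structure of fermion nodes and nodal cells. *Phys. Rev. Lett.* 96 (2006). See also arXiv:cond-mat/0605550.
6. M. Reed, B. Simon. *Methods of Modern Mathematical Physics IV*. Academic Press, 1978.
7. G. Pólya. On the eigenvalues of vibrating membranes. *Proc. London Math. Soc.* 11 (1961).
8. E. H. Lieb, M. Loss. *Analysis*, 2nd ed. AMS, 2001.
9. E. H. Lieb, B. Simon. The Thomas–Fermi theory of atoms, molecules and solids. *Adv. Math.* 23 (1977).
10. E. H. Lieb, R. Seiringer. *The Stability of Matter in Quantum Mechanics*, Chapters 4 and 6. Cambridge, 2010.
11. G. Carleo, R. Rossi. A fixed universal determinant is variationally complete for continuum fermions. arXiv:2608.14476.
12. M. Hutter. On representing (anti)symmetric functions. arXiv:2007.15298.
13. H. Ye, R. Li, Y. Gu, Y. Lu, D. He, L. Wang. $\widetilde O(N^2)$ representation of general continuous anti-symmetric function. arXiv:2402.15167.
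14. L. Fu. Fermi Sets: universal and interpretable neural architectures for fermions. arXiv:2601.02508.
15. D. M. Ceperley. Fermion nodes. *J. Stat. Phys.* 63 (1991).
16. Å. Pleijel. Remarks on Courant's nodal line theorem. *Comm. Pure Appl. Math.* 9 (1956).
17. G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS 2008.
18. B. Simon. *Trace Ideals and Their Applications*, 2nd ed., Chapter 2. AMS, 2005.

## A Deferred Proofs

### A.1 Proof that rigid wavefunctions are limits of sortlets

Replacing $\Psi$ by $\Psi/J$, we may take $J=1$. Choose one nodal domain from each $G$-orbit and let $U$ be their union. By rigidity the sets $\pi U$ are disjoint. Put
$$u=|\Psi|1_U,\qquad\tilde\Psi=\sum_{\pi\in G}\operatorname{sgn}(\pi)\,u\circ\pi^{-1}.$$

The set $U\cap\{|\Psi|\ge\varepsilon\}$ is compact. So $(|\Psi|-\varepsilon)_+1_U$ is an $H^1$ function with compact support in $U$. These functions converge to $u$ in $H^1$, and $|\nabla u|\le|\nabla\Psi|1_U$. After mollifying, it suffices to approximate $\sum_\pi\operatorname{sgn}(\pi)f\circ\pi^{-1}$ for $0\le f\in C_c^\infty(U)$.

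The function $g_\varepsilon=(f+\varepsilon^N)^{1/N}-\varepsilon$ is smooth and supported in $U$, and
$$\nabla(g_\varepsilon^N)=\Big(\frac{g_\varepsilon}{g_\varepsilon+\varepsilon}\Big)^{N-1}\nabla f .$$
Dominated convergence gives $g_\varepsilon^N\to f$ in $H^1$. Choose $a\in\mathbb R^N$ with $\mathsf S(a)=1$ and set
$$\alpha_\varepsilon(r)=\sum_{\pi\in G}g_\varepsilon(\pi^{-1}r)\,\pi a .$$
This backbone is smooth and equivariant, and at most one term is nonzero at each $r$. Since $\mathsf S$ is antisymmetric and positively homogeneous of degree $N$,
$$\mathsf S(\alpha_\varepsilon)=\sum_\pi\operatorname{sgn}(\pi)\,g_\varepsilon^N\circ\pi^{-1}.\qquad∎$$

### A.2 Proof that a closed shell is free

The determinant $V$ is nonzero exactly when no nonzero polynomial of degree at most $k$ vanishes at all $n$ points. Call such a configuration *$k$-unisolvent*. Invertible affine maps preserve this property, so we may work in $\mathbb R^d$ and shrink all paths into $B$ at the end. The paths can be smoothed because $\{V\ne0\}$ is open.

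Identify $\mathbb R^d$ with $\{y\in\mathbb R^{d+1}:\sum y_i=k\}$, and let $\Lambda_k$ be its set of nonnegative integer points. Suppose some points are $k$-unisolvent within the hyperplane $y_i=0$, and the remaining points lie off it and are $(k-1)$-unisolvent. Then their union is $k$-unisolvent, since a polynomial vanishing on it is divisible by $y_i$. By induction on $d$ and $k$, $\Lambda_k$ is $k$-unisolvent.

We show by induction on $k$ that every even permutation fixes the nodal domain of $\Lambda_k$. For $k=1$, even permutations of the vertices of a regular simplex are rotations, and $SO(d)$ is connected.

For $k\ge2$, the set $I_i=\Lambda_k\cap\{y_i\ge1\}$ is a translate of $\Lambda_{k-1}$. Keep the other points fixed. Shrink $I_i$ toward its centroid, follow a small copy of a path from the induction hypothesis, and expand again. The moving points stay in $\{y_i>0\}$, so the configuration stays $k$-unisolvent. Thus each $I_i$ is free.

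The sets $I_i$ cover $\Lambda_k$, intersect pairwise, and have at least three elements each. The alternating groups of two such intersecting sets generate the alternating group of their union. Hence $\Lambda_k$ is free. ∎

### A.3 Proof of local convergence

**The one-body density matrix.** Let $h_L$ be $h$ on the torus and let $\Pi=1(h_L\le\mu)$. Then $\operatorname{Tr}\Pi=N+o(N)$, and so $E_0-\mu N=\operatorname{Tr}(h_L-\mu)\Pi+o(N)$. Let $0\le\gamma\le1$ be the one-body density matrix of $\Psi$, and put
$$R=\Pi^\perp\gamma\Pi^\perp+\Pi(1-\gamma)\Pi,\qquad0\le R\le1 .$$
The energy hypothesis says
$$\operatorname{Tr}|h_L-\mu|R=\operatorname{Tr}(h_L-\mu)(\gamma-\Pi)=o(N).$$

Let $g=h_L+\|W\|_\infty+1\ge1-\Delta$. For $0<\varepsilon<1$,
$$g\le C_\varepsilon|h_L-\mu|+C\,1(|h_L-\mu|\le\varepsilon).$$
Continuity of $\mathcal N$ at $\mu$ now gives $\operatorname{Tr}gR=o(N)$. It follows that
$$\|g^{1/2}(\gamma-\Pi)g^{1/2}\|_1=o(N).\tag{6}$$
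Indeed, the diagonal blocks with respect to $\Pi$ contribute $\operatorname{Tr}gR$. Each off-diagonal block contributes at most
$$\|g^{1/2}\Pi\gamma^{1/2}\|_{\rm HS}\,\|\gamma^{1/2}\Pi^\perp g^{1/2}\|_{\rm HS}=\sqrt{O(N)\,o(N)}.$$

**Local observables.** Write $\langle\cdot\rangle_L$ for the expectation in $\Psi$, averaged over lattice translations. For $f\in L^2(B_\delta)$, split the annihilation operator as
$$a(f)=b_+(f)+b_-(f)^*,\qquad b_+(f)=a(\Pi^\perp f),\quad b_-(f)=a^*(\Pi f).$$
The lattice translates $f_z$ are orthogonal, so
$$\langle b_+^*b_++b_-^*b_-\rangle_L=L^{-d}\sum_z\langle f_z,Rf_z\rangle\le L^{-d}\|f\|_2^2\operatorname{Tr}R\to0 .$$

Take a fixed polynomial in such operators $a(f)$ and $a^*(f)$, and put it in normal order with respect to the $b_\pm$. Every nonconstant term ends in some $b_\pm$ or begins with some $b_\pm^*$. All factors are uniformly bounded, so by Cauchy–Schwarz these terms have vanishing expectation in the limit.

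The constant term is given by Wick's rule with covariance $\langle f,\Pi f'\rangle$. This covariance is a Riemann sum in the quasi-momentum for $\langle f,Pf'\rangle$. It converges because the integrand is bounded and is continuous outside a null set. Hence the expectation of every such polynomial in $\Gamma_L$ converges to its expectation in $\Gamma$.

**Local kinetic energy.** Let $A$ be the second quantization of $1-\Delta$ on $B_\delta$, with Neumann boundary conditions. It has compact resolvent on the Fock space. The form $\|f\|^2_{H^1(B_\delta+\mathbb Z^d)}$ is bounded by $\langle f,gf\rangle$. So (6) and another Riemann sum give
$$\operatorname{Tr}A\Gamma_L\to\int\|\varphi_\tau\|_{H^1(B_\delta)}^2\,d\nu=\operatorname{Tr}A\Gamma.\tag{7}$$

In particular the sequence $\Gamma_L$ is precompact in trace norm. Creation and annihilation operators act irreducibly on the Fock space, so expectations of polynomials determine a density matrix. Therefore $\Gamma_L\to\Gamma$ in trace norm.

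The positive operators $A^{1/2}\Gamma_LA^{1/2}$ then converge weakly to $A^{1/2}\Gamma A^{1/2}$, and by (7) their traces converge. For positive operators these two facts imply convergence in trace norm [18]. On the $n$-electron sector, $q$ is bounded by a multiple of the form of $A$. Hence $q[\Gamma_L^{(n)}]\to q[\Gamma^{(n)}]$. ∎

### A.4 Proof of the upper bound in high dimension

Let $d\ge4$ and $\theta=1/d$. Let $\phi\ge0$ be the normalized Dirichlet ground state of a ball of volume $\theta$, extended by zero. Denote the radius by $R$ and the eigenvalue by $\lambda$. The first Bessel zero satisfies $j_{d/2-1}\sim d/2$, so
$$\lambda=j_{d/2-1}^2(\omega_d/\theta)^{2/d}\sim\pi ed/2 .$$

On a torus of integer side $L>2R$, let $\phi_1,\dots,\phi_M$ be independent uniformly random translates of $\phi$, with $M=L^d$. Define
$$u_j=\Big(\phi_j-\sum_{l\ne j}\phi_l\Big)_+ .$$
The open sets $\{u_j>0\}$ are disjoint.

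Condition on $\phi_j$. A given point lies in another ball with probability at most $\theta$, so $\mathbb E\|u_j\|_2^2\ge1-\theta$. At a given point the vectors $\nabla\phi_l$, $l\ne j$, are independent, with mean zero and second moment $\lambda/M$. Integrating over the support of $\phi_j$ gives $\mathbb E\,T(u_j)\le(1+\theta)\lambda$.

The variable $Y_j=(1+4\theta)\lambda\|u_j\|_2^2-T(u_j)$ therefore satisfies
$$\mathbb EY_j\ge(2\theta-4\theta^2)\lambda\ge\theta\lambda,\qquad Y_j\le2\lambda .$$
Hence $\mathbb P(Y_j>0)\ge\theta/2$. In some realization, $N\ge\theta M/2$ of the $u_j$ have Rayleigh quotient below $(1+4\theta)\lambda$.

Lift these functions to $\mathbb R^d$, with the centers of their balls in $[0,L)^d$. Their Slater determinant is rigid by Proposition 2, and is supported in a cube of side $L+2R$. Applying (4) and letting $L\to\infty$ gives
$$\kappa_dF_d\le(1+4\theta)(2/\theta)^{2/d}\lambda=(1+o(1))\,\frac{\pi ed}2 .\qquad∎$$
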